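# An Information Threshold for Uniform Laws of Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathcal F$ be a permissible class of functions with integrable envelope that satisfies a uniform law of averages for an i.i.d. process. We show that it satisfies the same law, with probability one, for every stationary ergodic process with the same marginal distribution such that

$$\sum_{n\ge1}\frac{I(n)}{n^3}<\infty ,$$

where $I(n)$ is the mutual information between adjacent blocks of $n$ observations. This result and the theorem of Nobel and Dembo for absolutely regular processes are special cases of a single theorem. The growth condition is sharp. If $h>0$, $h(n)/n^2$ is non-increasing, $h(n)/n^{\gamma}$ is non-decreasing for some $\gamma>1$, and $\sum h(n)/n^3=\infty$, then the conclusion fails for a countable class of sets and an ergodic process with $I(n)\le h(n)$.

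## 1 Introduction

Let $\{X_i\}$ be a stationary process with values in a measurable space $(\mathcal X,\mathcal S)$ and marginal distribution $P$, and write $Pf=\int f\,dP$. A class $\mathcal F$ of integrable functions satisfies a uniform law of averages for $\{X_i\}$ if

$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|=0\quad\text{w.p.1.}\tag{1}$$

When (1) holds for the i.i.d. process with marginal $P$, the class is called $P$-Glivenko–Cantelli. These classes were characterized by Vapnik and Chervonenkis (1981) and by Talagrand (1987).

Nobel and Dembo (1993) proved that a permissible $P$-Glivenko–Cantelli class with integrable envelope satisfies (1) for every absolutely regular process with marginal $P$. Some restriction on the dependence is needed, since the i.i.d. characterizations do not extend to all ergodic processes (Nobel (1995)). Absolute regularity, however, requires the entire past and the distant future to be almost independent in total variation.

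We show that the dependence between past and future may instead be unbounded, and we find how fast it may grow. Let $I(n)$ be the mutual information between $(X_{-n+1},\dots,X_0)$ and $(X_1,\dots,X_n)$. For an ergodic process, the condition $\sum I(n)/n^3<\infty$ is enough (Corollary 1). Subject to the monotonicity assumptions in the abstract, no growth bound with a divergent series is enough (Theorem 2). For example, the conclusion holds whenever $I(n)=O(n^2/(\log n)^{1+\epsilon})$ for some $\epsilon>0$, and it can fail when $I(n)=O(n^2/\log n)$.

The general result, Theorem 1, also allows gaps between the blocks and errors in total variation. It contains the theorem of Nobel and Dembo, and it places no further condition on the class or on the sample space.

Much of the work since 1993 has taken one of two other directions. Adams and Nobel (2010) and van Handel (2013) treat all ergodic processes, but restrict the class: under separability assumptions, they consider V-C classes and bounded universal Glivenko–Cantelli classes, respectively. Yu (1994), Karandikar and Vidyasagar (2002), and Deb and Mukherjee (2024) obtain rates under absolute regularity, and Dedecker, Kroll, Merlevède and Wendler (2026) obtain invariance principles under geometric $\alpha$-mixing and bracketing conditions.

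From Nobel and Dembo we take the plan of comparing a sparse subsample with an independent sample and finishing with the subadditive ergodic theorem. In our setting the subsample need not be close to independent in total variation. We choose it at random and show that its dependence, measured by relative entropy, stays bounded. This permits a passage from product sets to arbitrary measurable sets, a step familiar from the theory of U-statistics (cf. Aaronson et al. (1996)). The main new ingredients are the entropy bound (Lemma 2) and the construction in Section 4.

## 2 Preliminaries

Throughout, $\{X_i\}_{i=-\infty}^{\infty}$ is strictly stationary with marginal $P$. For a finite set $T$ of integers, $X_T$ is the vector $(X_t:t\in T)$, listed in increasing order of $t$. The word *mixing* is used in the sense of ergodic theory.

An envelope for $\mathcal F$ is a measurable function $F$ with $|f|\le F$ for all $f\in\mathcal F$. Put

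$$\Delta_n(x_1,\dots,x_n)=\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n f(x_i)-Pf\Big| .$$

We assume that $\mathcal F$ is permissible in the sense of Pollard (1984). The only consequence we use is that $\Delta_n$ is measurable for the completion of every probability measure on $\mathcal X^n$.

Write $\|Q-R\|=\sup_A|Q(A)-R(A)|$. The relative entropy $D(Q\|R)$ equals $\int\log(dQ/dR)\,dQ$ if $Q\ll R$, and is infinite otherwise. It is convex, is additive over products, does not increase under measurable maps, and satisfies

$$Q(B)\le\frac{D(Q\|R)+\log2}{\log(1/R(B))}\qquad\text{when }D(Q\|R)<\infty\text{ and }R(B)<1.\tag{2}$$

The *total correlation* $\mathrm{TC}(\mathbf U)$ of a finite family $\mathbf U$ of random elements is the relative entropy of their joint law with respect to the product of their marginals (Watanabe (1960)). It is zero for families with fewer than two members. For two members it is the mutual information $I(U;V)$, which does not increase when $U$ and $V$ are processed separately with independent randomization. The chain rule states that

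$$\mathrm{TC}(\mathbf U,\mathbf V)=\mathrm{TC}(\mathbf U)+\mathrm{TC}(\mathbf V)+I(\mathbf U;\mathbf V).\tag{3}$$

On the left the two families are concatenated, and in the last term each is regarded as one random element. See Pinsker (1964) or Gray (2011) for these properties of information.

For $\lambda>0$ define

$$\beta_\lambda(U,V)=\inf_Q\Big\{\|\mathrm{Law}(U,V)-Q\|+\frac{I(Q)}{\lambda}\Big\}.$$

Here $Q$ ranges over joint laws with the same two marginals as $(U,V)$, and $I(Q)$ is the mutual information under $Q$. Smoothing an information quantity in total variation is a known device (cf. Renner and Wolf (2004)). Taking $Q$ to be the product law, and then the joint law itself, gives

$$\beta_\lambda(U,V)\le\min\{\beta(U,V),\ I(U;V)/\lambda\},\tag{4}$$

where $\beta(U,V)=\|\mathrm{Law}(U,V)-\mathrm{Law}(U)\times\mathrm{Law}(V)\|$. The process is *absolutely regular* if $\beta(k)=\beta((X_i)_{i\le0},(X_i)_{i\ge k})$ tends to zero.

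The sequence $n\Delta_n(X_0,\dots,X_{n-1})$ is subadditive, so the theorem of Kingman (1968) gives the following lemma. This application is due to Steele (1978).

**Lemma 1** *If $\{X_i\}$ is stationary and $\mathcal F$ is permissible with integrable envelope, then $\Delta_n(X_0,\dots,X_{n-1})$ converges almost surely and in mean. In particular, (1) holds if and only if $E\Delta_n(X_0,\dots,X_{n-1})\to0$.*

## 3 Uniform Laws of Averages under an Information Condition

A *doubling sequence* is a sequence of sets of integers of the form

$$T_0=\{0\},\qquad T_{j+1}=T_j\cup(T_j+d_j),\qquad d_j>\max T_j .$$

Thus $|T_j|=2^j$, and the choice $d_j=2^j$ gives $T_j=\{0,\dots,2^j-1\}$. We consider two conditions on the process and the doubling sequence.

**(A)** For each $A\in\mathcal S$, $\ 2^{-j}\sum_{t\in T_j}1_A(X_t)\to P(A)$ in probability.

**(B)** $\ \sum_{j\ge0}\beta_{4^j}(X_{T_j},X_{T_j+d_j})<\infty$.

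Condition (A) is an ordinary weak law, for one set at a time. It holds for every ergodic process if $d_j=2^j$. For a mixing process it holds along every doubling sequence, because the covariances of $1_A(X_t)$ tend to zero (cf. Blum and Hanson (1960)).

The weight $4^j$ comes from the next inequality. In a sequence of length $2^L$, an *$l$-block* is one of the $2^{L-l}$ consecutive disjoint segments of length $2^l$.

**Lemma 2** *Let $W_1,\dots,W_{2^L}$ be random elements. Suppose that, for $0\le l<L$, the two halves of each $(l+1)$-block have mutual information at most $I_l<\infty$. Let $m=2^s$ with $1\le s\le L$. Choose positions $u_1,\dots,u_m$ independently and uniformly, one from each $(L-s)$-block. Then*

$$E_u\,\mathrm{TC}(W_{u_1},\dots,W_{u_m})\le m^4\sum_{l=0}^{L-1}4^{-l}I_l ,$$

*where the total correlation is computed for fixed positions and $E_u$ averages over the positions.*

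**Proof of Lemma 2:** For random elements $U,U',V$, expanding $\mathrm{TC}(U,U',V)$ in two ways by (3) gives

$$I(U;V)+I(U';V)\le I(U;V)+I(U';(U,V))=I(U;U')+I((U,U');V).$$

Using (3) again, we obtain for any finite family $\mathbf V$

$$\tfrac12\mathrm{TC}(U,\mathbf V)+\tfrac12\mathrm{TC}(U',\mathbf V)\le\tfrac12\mathrm{TC}((U,U'),\mathbf V)+\tfrac12\mathrm{TC}(\mathbf V)+\tfrac12I(U;U').\tag{5}$$

Thus, at a cost of $\frac12I(U;U')$, a randomly chosen half of a block may be replaced by the whole block with probability $1/2$, and deleted otherwise.

Put $K=L-s$. For $0\le l\le K$ and $S\subseteq\{1,\dots,m\}$, let $\Phi_l(S)$ be the $E_u$-average of the total correlation of the $l$-blocks containing $u_a$, $a\in S$. Each block counts as one random element. We claim that for $l<K$

$$\Phi_l(S)\le2^{-|S|}\sum_{S'\subseteq S}\Phi_{l+1}(S')+\binom{|S|}{2}I_l .\tag{6}$$

Both sides vanish if $|S|\le1$. Otherwise, condition on which $(l+1)$-blocks contain the $u_a$. The choices of halves are then independent and fair, so (5) can be applied to each $a\in S$ in turn. The total cost is at most $|S|I_l/2\le\binom{|S|}2I_l$, which proves (6).

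Let $S_l$ be a random set containing each $a$ independently with probability $2^{-l}$. Then $E\binom{|S_l|}2=\binom m24^{-l}$, and iteration of (6) yields

$$\Phi_0(\{1,\dots,m\})\le E\Phi_K(S_K)+\binom m2\sum_{l<K}4^{-l}I_l .\tag{7}$$

By repeated use of (3), the total correlation of all $m$ of the $K$-blocks is at most $\sum_{l=K}^{L-1}2^{L-l-1}I_l$. The same bound holds for any subfamily. Since $\Phi_K(S_K)=0$ unless $|S_K|\ge2$,

$$E\Phi_K(S_K)\le\binom m24^{-K}\sum_{l=K}^{L-1}2^{L-l-1}I_l\le\binom m2m^2\sum_{l=K}^{L-1}4^{-l}I_l .$$

Substitution in (7) completes the proof. $\square$

Fix $m=2^s$ with $s\ge1$. For $J\ge s$, the set $T_J$ consists of $m$ successive translates of $T_{J-s}$. Choose $\tau_a$ uniformly from the $a$-th translate, independently for $a=1,\dots,m$ and independently of the process. Let $\nu_J$ be the law of $(X_{\tau_1},\dots,X_{\tau_m})$.

**Lemma 3** *Under (A) and (B), $\nu_J(B)\to P^m(B)$ as $J\to\infty$, for every $B\in\mathcal S^m$.*

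**Proof of Lemma 3:** Let $\mu_j$ be the law of $X_{T_j}$. By (B) there are laws $Q_j$, each with two marginals equal to $\mu_j$, for which

$$\epsilon_j=\|\mu_{j+1}-Q_j\|\quad\text{and}\quad I_j=I(Q_j)\qquad\text{satisfy}\qquad\sum_j(\epsilon_j+4^{-j}I_j)<\infty .$$

Define a random operation $R_j$ on vectors $w$ of length $2^{j+1}$. It retains $w$ with probability $\frac{d(\mu_{j+1}\wedge Q_j)}{d\mu_{j+1}}(w)$, and otherwise replaces $w$ by an independent draw from $(Q_j-\mu_{j+1}\wedge Q_j)/\epsilon_j$. If the input has law $\mu_{j+1}$, then the output has law $Q_j$, and replacement occurs with probability $\epsilon_j$.

Given $\delta>0$, choose $j_0$ such that $m\sum_{j\ge j_0}\epsilon_j\le\delta$. Let $J\ge j_0+s$. Apply $R_{J-1}$ to $X_{T_J}$. Each half of the result has law $\mu_{J-1}$, and we apply $R_{J-2}$ to each half. Continue down to $R_{j_0}$, using independent randomization in every operation. The final vector has two properties.

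* Each $j_0$-block has law $\mu_{j_0}$, and has been affected by a replacement with probability at most $\delta/m$.
* For $j_0\le j<J$, the halves of each $(j+1)$-block have mutual information at most $I_j$. Indeed, they had joint law $Q_j$ just after $R_j$ was applied, and were processed separately from then on.

Apply Lemma 2 with the $j_0$-blocks as the elements $W_i$. Passing from blocks to single coordinates cannot increase total correlation. Hence the coordinates of the final vector selected by $\tau_1,\dots,\tau_m$ have average total correlation at most

$$M=m^4\,4^{j_0}\sum_j4^{-j}I_j ,$$

which does not depend on $J$. Each of these coordinates has law $P$, and with probability at least $1-\delta$ none has been replaced. Applying (2) for fixed positions and averaging, we find that for every $N\in\mathcal S^m$ with $P^m(N)<1$,

$$\nu_J(N)\le\delta+\frac{M+\log2}{\log(1/P^m(N))}\qquad(J\ge j_0+s).\tag{8}$$

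Next, $\nu_J(A_1\times\dots\times A_m)$ is the expectation of a product of $m$ relative frequencies, each taken over a translate of $T_{J-s}$. By (A) and stationarity it converges to $\prod_aP(A_a)$. The lemma therefore holds on the algebra of finite unions of rectangles.

Given $B\in\mathcal S^m$ and $0<\eta<1$, choose $B'$ in this algebra with $P^m(B\triangle B')\le\eta$. Then (8) gives

$$\limsup_{J\to\infty}|\nu_J(B)-P^m(B)|\le\eta+\delta+\frac{M+\log2}{\log(1/\eta)} .$$

Let $\eta\to0$, and then let $\delta\to0$. $\square$

**Theorem 1** *Let $\mathcal F$ be a permissible $P$-Glivenko–Cantelli class with envelope $F\in L^1(P)$. Let $\{X_i\}$ be a stationary process with marginal $P$ that satisfies (A) and (B) for some doubling sequence. Then*

$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-Pf\Big|\to0$$

*with probability one and in mean.*

Every absolutely regular process satisfies the hypotheses. Such a process is mixing, so (A) holds. If $d_j$ is chosen with $\beta(d_j-\max T_j)\le2^{-j}$, then (B) follows from (4). Theorem 1 thus contains the theorem of Nobel and Dembo, as the case in which every $Q_j$ is a product law.

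**Proof:** We have $\Delta_m(x_1,\dots,x_m)\le PF+m^{-1}\sum_aF(x_a)$, and every one-dimensional marginal of $\nu_J$ is $P$. So $\Delta_m$ is uniformly integrable with respect to the laws $\nu_J$. Each truncation of $\Delta_m$ lies between two bounded $\mathcal S^m$-measurable functions that agree $P^m$-almost everywhere. It follows from Lemma 3 that, for $m=2^s$,

$$\lim_{J\to\infty}\int\Delta_m\,d\nu_J=\int\Delta_m\,dP^m .\tag{9}$$

Given the process, the conditional mean of $m^{-1}\sum_af(X_{\tau_a})$ is $2^{-J}\sum_{t\in T_J}f(X_t)$. By Jensen's inequality,

$$E\Delta_{2^J}(X_{T_J})\le\int\Delta_m\,d\nu_J .\tag{10}$$

For $t\in T_J$, the sums $\sum_{i=0}^{n-1}f(X_i)$ and $\sum_{i=0}^{n-1}f(X_{i+t})$ differ in at most $2t$ terms. Averaging over $t\in T_J$ and using stationarity gives

$$E\Delta_n(X_0,\dots,X_{n-1})\le E\Delta_{2^J}(X_{T_J})+\frac{2\max T_J}{n}\,PF .\tag{11}$$

Let $n\to\infty$ and then $J\to\infty$. From (9)–(11),

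$$\limsup_{n\to\infty}E\Delta_n(X_0,\dots,X_{n-1})\le\int\Delta_m\,dP^m .$$

By Lemma 1 for the i.i.d. process, the right side tends to zero as $s\to\infty$. Lemma 1 for $\{X_i\}$ now gives the result. $\square$

**Corollary 1** *Let $\mathcal F$ be as in Theorem 1. Then (1) holds for every stationary ergodic process with marginal $P$ such that $\sum_nI(n)/n^3<\infty$.*

**Proof:** Take $d_j=2^j$. The ergodic theorem gives (A). Since $I(n)$ is non-decreasing, the hypothesis implies $\sum_j4^{-j}I(2^j)<\infty$, and (4) gives (B). $\square$

We give two examples that are not absolutely regular.

First, let $X_i=S_i+Z_i$, where $\{S_i\}$ is any real stationary ergodic process with finite variance and $\{Z_i\}$ is an independent sequence of i.i.d. standard normal variables. Then $\{X_i\}$ is ergodic and $I(n)\le\frac n2\log(1+\operatorname{Var}S_0)$, so Corollary 1 applies. If $S_i=\cos(\theta+i\alpha)$, with $\theta$ uniform on $[0,2\pi]$ and $\alpha/\pi$ irrational, the process is not even mixing.

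Second, let $\xi_{i,k}$ be independent fair bits, fix $0<a<1$, and put $p_k=\lceil k^{1/a}\rceil$ and $X_i=(\xi_{i,k},\xi_{i-p_k,k})_{k\ge1}$. The past shares infinitely many bits with every distant future, so all the $\beta$-coefficients equal one. Counting the bits shared by adjacent blocks gives $I(n)=\log2\sum_k\min(p_k,2n-p_k)_+$, which is of order $n^{1+a}$. The process is ergodic, and Corollary 1 again applies.

## 4 Sharpness of the Information Condition

The series in Corollary 1 need not converge for a particular process to satisfy the conclusion: an absolutely regular process can have $I(1)=\infty$. As a restriction on growth, however, it cannot be relaxed.

**Theorem 2** *Let $h$ be a positive sequence such that $h(n)/n^2$ is non-increasing, $h(n)/n^\gamma$ is non-decreasing for some $\gamma>1$, and $\sum_nh(n)/n^3=\infty$. There exist a stationary mixing process $\{X_i\}$, with marginal $P$, and a countable $P$-Glivenko–Cantelli class of sets $\mathcal C$ such that $I(n)\le h(n)$ for all $n$, while*

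$$\liminf_{n\to\infty}\ \sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=0}^{n-1}1_C(X_i)-P(C)\Big|\ge\frac12\quad\text{w.p.1.}$$

The process has independent components, called levels. Level $j$ prevents certain pairs of distant observations from falling in a set whose product measure is of order $h(2^j)/4^j$. These measures have an infinite sum. Together the levels therefore confine such pairs to sets of arbitrarily small measure, and the class $\mathcal C$ detects this.

**Proof:** *Step 1: Parameters.* Let $0<c\le1/h(1)$ be a constant, to be fixed in Step 4, and put $a_j=c\,h(2^j)/4^j\le1$. Since $h$ is non-decreasing, $\sum a_j=\infty$. Call $j$ a *level* if $j\ge4$ and $a_j\ge2^{-j}$. The sum of $a_j$ over the levels is still infinite, so they can be divided into successive finite groups $G_1,G_2,\dots$ with

$$\sum_{j\in G_r}a_j\ge2r .$$

Put $w_r=2^{\max G_r}$. For $j\in G_r$ set

$$\eta_j=\sqrt{a_j},\qquad\kappa_j=\lceil6\eta_j2^j\rceil,\qquad\rho_j=2^{-j}/w_{r+1}.$$

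Since $\eta_j2^j\ge2^{j/2}$, we have $\max(j,24)\le\kappa_j\le7\eta_j2^j$. For $v\ge0$ let $q_v=2^{v+2}$.

*Step 2: The sample space.* A *$(j,v)$-card* is a pair $(\ell,\xi)$. Here $\ell$ is one of $q_v^{\kappa_j}$ labels, and $\xi$ is a function from the set of labels to $\{1,\dots,q_v\}$. Two such cards $(\ell,\xi)$ and $(\ell',\xi')$ *match* if $\xi(\ell')=\xi'(\ell)$. Independent uniform cards match with probability $1/q_v$.

A point of $\mathcal X$ specifies, for each level $j$, a *flag* in $\{0,1\}$ and one $(j,v)$-card for each $v\ge0$. Thus $\mathcal X$ is a countable product of finite sets. Under $P$ all coordinates are independent, the cards are uniform, and the flag at level $j$ equals $1$ with probability $\eta_j$.

Two points *conflict at level $j$* if both their flags at that level equal $1$ and there is no $v$ for which their $(j,v)$-cards match. Under $P^2$ these events are independent for different $j$. Because $\sum_v1/q_v=1/2$, the $j$-th has probability at least $a_j/2$.

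Let $B_r$ be the set of pairs which, for some $r'\ge r$, conflict at no level in $G_{r'}$. This set is symmetric, and

$$P^2(B_r)\le\sum_{r'\ge r}e^{-r'}\le2e^{-r}.\tag{12}$$

*Step 3: The process.* The levels are generated independently. Fix a level $j$ and write $\kappa=\kappa_j$.

Each time $t\in\mathbb Z$ is independently a *restart* with probability $\rho_j$. Independently of this, each time is independently *flagged* with probability $\eta_j$, which determines the flag of $X_t$. An *epoch* runs from one restart to just before the next. Cut each epoch, from its beginning, into *segments* of length $2^j$, numbered $b=0,1,\dots$; the last may be shorter. A flagged time has *rank* $i$ if it is the $i$-th flagged time of its segment.

For each epoch, each $v\ge0$ and each residue modulo $2^v$, draw an independent *table*. It consists of row labels $\ell_1,\dots,\ell_\kappa$, column labels $\ell'_1,\dots,\ell'_\kappa$, and a $\kappa\times\kappa$ matrix $(M_{ik})$ with entries in $\{1,\dots,q_v\}$, all independent and uniform. A table is *defective* if two row labels coincide or two column labels coincide.

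For each $v$, segment $b$ uses the table of its epoch with residue $b\bmod2^v$. A flagged time of rank $i\le\kappa$ in this segment receives its $(j,v)$-card as follows.

* If $\lfloor b/2^v\rfloor$ is even, it receives a *row card* $(\ell_i,\xi)$, with $\xi(\ell'_k)=M_{ik}$ for $k\le\kappa$.
* If $\lfloor b/2^v\rfloor$ is odd, it receives a *column card* $(\ell'_i,\xi)$, with $\xi(\ell_k)=M_{ki}$ for $k\le\kappa$.

The remaining values of $\xi$ are drawn independently and uniformly, afresh at each time. If the table is defective, the label is assigned as above but all of $\xi$ is drawn afresh. All other times receive fresh uniform cards. Note that every row card from a non-defective table matches every column card from that table.

Condition on all flags and restarts. Within one segment, the labels of the $(j,v)$-cards are independent and uniform. Given all labels, so are the functions $\xi$, because they use distinct rows, or distinct columns, of the matrix. Hence the $(j,v)$-cards of one segment are independent and uniform. Cards with different $v$ are also independent. In particular, $X_t$ has law $P$.

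We may attach an independent set of tables to every time and let each epoch use those of its first time. This exhibits $\{X_i\}$ as a stationary coding of an i.i.d. sequence, so it is stationary and mixing.

*Step 4: The information bound.* Consider a window of $N$ consecutive times. Let $D_{j,v}$ be the relative entropy, with respect to the uniform law, of the conditional law of its $(j,v)$-cards given all flags and restarts. The levels are independent, the flags have the same law as under $P^N$, and cards with different $v$ are conditionally independent. Additivity and convexity of relative entropy therefore give

$$\mathrm{TC}(X_1,\dots,X_N)\le\sum_j\sum_vED_{j,v}.\tag{13}$$

By Step 3, $D_{j,v}=0$ unless the window meets two segments using the same table. For $v\ge1$ this requires $N>(2^v-1)2^j\ge2^{j+v-1}$.

Suppose first that $2^j\ge N$. Only $v=0$ contributes, and only when the window crosses a boundary between two segments of one epoch. Such boundaries form a stationary set with gaps of at least $2^j$. The window thus crosses at most one, and does so with probability at most $N2^{-j}$.

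In that event, let $p$ and $p'$ be the numbers of row and column cards in the window from those two segments. Their labels are independent and uniform. Given all labels, their functions $\xi$ are uniform subject to $pp'$ matching equations, or to none if the table is defective. The density of the cards is therefore at most $4^{pp'}$. The mean of $pp'$ given the restarts is at most $\eta_j^2N^2/4$, so $ED_{j,0}\le a_jN^32^{-j}$. Since $a_j\le c\,h(N)/N^2$ when $2^j\ge N$,

$$\sum_{j:\,2^j\ge N}\ \sum_vED_{j,v}\le2c\,h(N).\tag{14}$$

Now suppose that $u_j=N/2^j>1$. Only indices $v<1+\log_2u_j$ contribute. If we also condition on the tables, the cards become independent. The card at an unflagged time is uniform, and the card at a flagged time has density at most $q_v^{2\kappa_j}$. The resulting bound on the joint density survives averaging over the tables, so

$$ED_{j,v}\le N\eta_j\cdot2\kappa_j\log q_v\le10(v+2)\,a_j2^jN .$$

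Moreover $a_j2^jN=c\,h(2^j)u_j\le c\,h(N)u_j^{1-\gamma}$. The numbers $u_j$ lie in a geometric progression, and hence

$$\sum_{j:\,2^j<N}\ \sum_vED_{j,v}\le10c\,h(N)\sum_{j:\,2^j<N}u_j^{1-\gamma}(3+\log_2u_j)^2\le K_\gamma\,c\,h(N),\tag{15}$$

where $K_\gamma$ depends only on $\gamma$. By (3), (13)–(15) and the inequality $h(2n)\le4h(n)$,

$$I(n)\le\mathrm{TC}(X_1,\dots,X_{2n})\le4(2+K_\gamma)\,c\,h(n).$$

Fix $c$ so small that the right side is at most $h(n)$.

*Step 5: The class.* Choose successively finer finite partitions $\pi_n$ of $\mathcal X$, each generated by finitely many coordinates, with two properties. Every cell of $\pi_n$ has measure at most $n^{-2}$. Further, whenever $j\in G_r$ and $w_r\le n$, the partition $\pi_n$ determines the flag at level $j$ and the $(j,v)$-cards with $v\le n$.

Let $\mathcal C_n$ consist of the unions of distinct cells $C_1,\dots,C_p$ of $\pi_n$, with $p\le n$, such that

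$$\#\{k:\ C_i\times C_k\not\subseteq B_r\}\le2w_r\qquad\text{for all }i\le p\text{ and all }r\ge1 .\tag{16}$$

Each $\mathcal C_n$ is finite, and its members have measure at most $1/n$. Put $\mathcal C=\bigcup_n\mathcal C_n$.

Let $P_m$ be the empirical measure of $m$ independent observations from $P$. If $C\in\mathcal C_n$ and $n\ge n_0$, then (16) gives

$$P_m(C)^2=\sum_{i,k}P_m(C_i)P_m(C_k)\le(P_m\times P_m)(B_r)+2w_r\max_{A\in\pi_{n_0}}P_m(A).$$

By the strong law for U-statistics (Hoeffding (1961)), $(P_m\times P_m)(B_r)\to P^2(B_r)$ almost surely. The ordinary strong law applies to the cells of $\pi_{n_0}$ and to the finite class $\bigcup_{n<n_0}\mathcal C_n$. Using (12), we obtain with probability one

$$\limsup_{m\to\infty}\ \sup_{C\in\mathcal C}|P_m(C)-P(C)|\le\big(2e^{-r}+2w_rn_0^{-2}\big)^{1/2}+n_0^{-1}.$$

Letting $n_0\to\infty$ and then $r\to\infty$ shows that $\mathcal C$ is $P$-Glivenko–Cantelli.

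*Step 6: Failure of the uniform law.* Call a time $t$ *bad at level $j\in G_r$* if one of the following occurs at that level:

1. there is a restart in $(t,t+w_{r+1}]$;
2. $t$ is flagged and has rank greater than $\kappa_j$;
3. for some $v$, the segment containing $t$ uses a defective table.

The first event has probability at most $2^{-j}$. The second requires at least $\kappa_j$ flagged times among the preceding $2^j$, and so has probability at most $(e\eta_j2^j/\kappa_j)^{\kappa_j}\le2^{-j}$. The third has probability at most $\sum_v\kappa_j^2q_v^{-\kappa_j}\le2\kappa_j^24^{-\kappa_j}\le2^{-j}$.

Call $t$ *good* if it is bad at no level. This has probability at least $1-3\sum_{j\ge4}2^{-j}=5/8$. By the ergodic theorem for the underlying i.i.d. sequence, the good times have density at least $5/8$ almost surely.

Let $s<t$ be good times in $[0,n)$ with $t-s\ge w_r$. Choose $r'\ge r$ such that $w_{r'}\le t-s<w_{r'+1}$. At each level $j\in G_{r'}$, the two times lie in the same epoch and in different segments $b<b'$. Let $2^v$ be the largest power of two dividing $b'-b$; clearly $v\le n$. For this $v$ the two segments use the same non-defective table, one for row cards and the other for column cards. So either one of the two flags is zero, or the $(j,v)$-cards of $X_s$ and $X_t$ match. All the coordinates involved are determined by $\pi_n$. Consequently, the product of the cells of $\pi_n$ containing $X_s$ and $X_t$ lies in $B_r$.

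Let $C$ be the union of the cells of $\pi_n$ visited at good times in $[0,n)$, and choose one such time for each cell. Fewer than $2w_r$ times lie at distance less than $w_r$ from a given time. Hence (16) holds and $C\in\mathcal C_n$. This set has measure at most $1/n$, yet it contains $X_t$ for every good $t\in[0,n)$. The theorem follows. $\square$
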